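# When is an effect of disease duration more than frailty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mortality that varies with the time since disease onset, at fixed age, is commonly read as an effect of duration. We ask when the same data can come from a population in which everybody is Markovian, each person having their own bounded age profiles of onset and death. For a positive continuous intensity, this happens exactly when the intensity belongs to the Varopoulos tensor algebra. For a proportional duration effect, it happens exactly when the effect has an absolutely convergent Fourier series. Hence frailty reproduces every smooth effect, but no jump. We then show that the smallest relative jump which $n$ right-censored histories can tell from frailty is $(c_\Gamma+o(1))/\log n$, and we determine $c_\Gamma$. Here $\Gamma$ bounds the short-term variation of a person's intensities. The boundary is attained by a test that keeps its level in finite samples and does not know where the jump is.

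## 1 Introduction

In the healthy-ill-dead model, let $\alpha(t,d)$ be the death intensity at age $t$ after a disease duration $d$. Radloff, Weißbach, Reinke and Doblhammer (2021) test whether $\alpha$ is free of $d$, and reject this for German women with dementia. Other tests of the Markov property are given by Titman and Putter (2022). However, a mixture of Markov processes is in general not Markovian, so that a rejection may reflect unobserved heterogeneity, or frailty (Bijwaard, 2014; Putter and van Houwelingen, 2015). Which surfaces $\alpha(t,d)$ cannot be explained in this way?

For a single lifetime with arbitrary individual hazards, heterogeneity is not testable (see Liu, 2026). With constant individual hazards, the mixtures are the completely monotone survival functions, and Heckman, Robb and Walker (1990) test this property. Theirs is the closest precedent for our question. Identification results with covariates or a second time scale restrict the form of the frailty or its dependence on the covariates (Elbers and Ridder, 1982; van den Berg and van Ours, 1996; Brinch, 2007). Hidden sub-states also generate duration effects (Ahmad, Bladt and Furrer, 2023), but they can record the progress of the disease and so are not a hypothesis of no effect. For arbitrary, mutually dependent age profiles of onset and death, we know of no earlier characterisation, test or detection rate.

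Section 2 gives the characterisation. It implies that the smooth positive alternatives of Radloff et al. (2021) are all exact frailty mixtures, whereas a jump at a fixed duration never is. Section 3 finds the minimax detection boundary for such a jump, including its constant. The rate is $1/\log n$, in contrast to the essentially parametric rates for a jump in a Poisson intensity (Fromont, Grela and Le Guével, 2021).

Several tools are borrowed. The tensor algebra, and its link to Fourier series by averaging along diagonals, are from Varopoulos (1967). The logarithm is that of triangular truncation (Kwapień and Pełczyński, 1970). Periodic functions with a shared random phase serve as hidden-variable models in Gill (2013). The subordination argument and the constant $8G/\pi^2$ belong to the theory of conjugate functions (Davis, 1974; Bennett, 1976; Baernstein, 1978). The parameter $\Gamma$ is in the spirit of Rosenbaum (2002).

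## 2 Frailty Model and Hypothesis

### 2.1 Histories and types

Ages are scaled to $[0,1]$. Onset occurs at age $T_1$, with intensity $\alpha_0$, and death at age $T_1+T_2$. Put
$$\Delta:=\{(s,t):0\le s\le t\le1\},\qquad \Delta^*:=\Delta\cup([0,1]\times\{\infty\}),$$
where the isolated point $t=\infty$ stands for being alive at age 1. Both parts of $\Delta^*$ carry their Lebesgue measure. The law of a history is determined by the density $p$ of the ages at onset and death on $\Delta^*$. The missing mass is the probability of no onset. We have $p(s,t)=\alpha(t,t-s)\bar p(s,t)$ and $p(s,\infty)=\bar p(s,1)$, where
$$\bar p(s,t):=\alpha_0(s)\exp\Big\{-\int_0^s\alpha_0(y)dy-\int_s^t\alpha(y,y-s)dy\Big\}.\tag{1}$$

A *type* is a pair $(\mu,\lambda)$ of positive continuous functions of age. A person of this type has onset intensity $\mu(s)$ and, once ill, death intensity $\lambda(t)$, whatever the duration. The density is then a product $(A\otimes B)(s,t):=A(s)B(t)$, with
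$$A(s)=\mu(s)e^{\int_0^s(\lambda-\mu)},\qquad B(t)=\lambda(t)e^{-\int_0^t\lambda},\qquad B(\infty)=e^{-\int_0^1\lambda}.\tag{2}$$
Conversely, let $A,B$ be positive and continuous with $\int_{\Delta^*}A\otimes B<1$, and put $\bar B(t):=\int_t^1B+B(\infty)$. Inserting into (1) shows that $A\otimes B$ is the density of the type
$$\mu(s)=\frac{A(s)\bar B(s)}{1-\int_0^sA\bar B},\qquad\lambda(t)=\frac{B(t)}{\bar B(t)}.\tag{3}$$

### 2.2 Assumptions and hypothesis

Some bound on the types is needed, since otherwise a type could all but prescribe the whole history. Fix $L>1$ and $\Gamma=(\Gamma_0,\Gamma_1)$ with $\Gamma_0,\Gamma_1>1$.

- **(L)** Both $\mu$ and $\lambda$ take values in $[1/L,L]$.
- **(O)** For all $t,t'$, we have $\mu(t)\le\Gamma_0e^{L|t-t'|}\mu(t')$ and $\lambda(t)\le\Gamma_1e^{L|t-t'|}\lambda(t')$.
- **(C)** Given the type, the censoring age $U$ is independent of the history. Its hazard on $[0,1]$ is at most $L$ and may depend on the type.

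Assumption (O) lets a person's risks vary irregularly around a personal trend, up to the factors $\Gamma_0$ and $\Gamma_1$. It does not compare different persons, and it follows from (L) when $\Gamma_0,\Gamma_1\ge L^2$. The hypothesis is
$$H_0(\Gamma,L):\ \text{the law of the history is a mixture of types that satisfy (L) and (O).}$$
The mixing distribution is any Borel probability measure on such types, and censoring follows (C). Under an alternative, $U$ is independent of the history and has a bounded hazard.

For an alternative $\alpha(t,d)=\alpha_*(t,d)g(d)$, observed deaths have the density $w(s,t)g(t-s)$ on $\Delta$, where
$$w(s,t):=\alpha_0(s)\alpha_*(t,t-s)P(U\ge t)\exp\Big\{-\int_0^s\alpha_0-\int_0^{t-s}\alpha_*(s+y,y)g(y)dy\Big\}.\tag{4}$$
If $\alpha_0$ and $\alpha_*$ are positive and Lipschitz and $g$ is bounded, then $\log w$ is Lipschitz.

### 2.3 Characterisation

Let $V(\Delta)$ consist of the functions $F=\sum_ju_j\otimes v_j$ on $\Delta$, with $u_j,v_j$ continuous and $\sum_j\|u_j\|_\infty\|v_j\|_\infty<\infty$. The infimum of these sums is the norm $\|F\|_V$. As a quotient of a projective tensor product, $V(\Delta)$ is a Banach algebra. Define $V(\Delta^*)$ likewise. For continuous $F$ on $\Delta^*$,
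$$\|F\|_{V(\Delta^*)}\le\|F|_\Delta\|_{V(\Delta)}+\|F(\cdot,\infty)\|_\infty.\tag{5}$$
The following facts are of a classical kind. Proofs are in Appendix A.1.

**Lemma 2.1**

*(a) If $F\in V(\Delta)$ has no zero, then $1/F\in V(\Delta)$.*

*(b) If $F$ has Hölder norm $H$ on $\Delta$, for an exponent $\sigma\in(1/2,1]$, then $\|F\|_V\le C_\sigma H$.*

*(c) If $\|r\|_{V(\Delta^*)}<\eta^2$, then $1+r$ is a countable convex combination of products $u\otimes v$, with $u,v$ continuous and $|u-1|,|v-1|\le\eta$.*

**Theorem 2.1**

*Let $\alpha_0$ and $\alpha$ be positive and continuous, and fix any $\Gamma$. The law (1) belongs to $H_0(\Gamma,L)$ for some $L$ if and only if $F(s,t):=\alpha(t,t-s)$ belongs to $V(\Delta)$. In that case, countably many types suffice.*

*Proof.* Suppose that the law is a mixture. The maps from a type to $A\otimes B$ and to $A\otimes\bar B$ are continuous in the $V$-norm, and bounded under (L). Their means therefore exist as Bochner integrals. By continuity, $p=\mathbb E[A\otimes B]$ everywhere. Integration in $t$ gives $\bar p=\mathbb E[A\otimes\bar B]$. Hence $F=p/\bar p\in V(\Delta)$ by Lemma 2.1(a).

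Conversely, let $F=\sum_ju_j\otimes v_j$. Then
$$\int_s^tF(s,y)dy=\sum_ju_j(s)\Big(\int_0^tv_j-\int_0^sv_j\Big)$$
lies in $V(\Delta)$. Banach algebras are closed under the exponential, so (1) and (5) give $p\in V(\Delta^*)$. It remains to turn a signed expansion of $p$ into a positive one, and then to normalise its terms.

An expansion of $p$ defines a continuous extension to $[0,1]\times([0,1]\cup\{\infty\})$. Let $e_k$ be the hat functions of an equidistant grid $(x_k)$. In the second variable, add the node $\infty$ with its indicator. Piecewise linear interpolation is a contraction in the supremum norm, and converges for each continuous function. By dominated convergence in the expansion,
$$\sum_{k,l}p(x_k,x_l)\,e_k\otimes e_l\longrightarrow p\quad\text{in }V(\Delta^*)$$
as the mesh tends to zero.

Omit the products that vanish on $\Delta^*$. The remaining ones sum to one there. For a fine mesh, their coefficients exceed $\nu:=\frac12\min_{\Delta^*}p>0$, by uniform continuity. Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le\min(\Gamma_0,\Gamma_1)$. Taking first the mesh and then $\zeta>0$ small, we obtain
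$$p=\sum_{k,l}\{p(x_k,x_l)-\nu\}(e_k+\zeta)\otimes(e_l+\zeta)+\nu(1+r),\qquad\|r\|_V<\eta^2.$$
By Lemma 2.1(c), $p=\sum_ic_iA_i\otimes B_i$ with summable $c_i\ge0$. The $A_i$ and $B_i$ are continuous and uniformly bounded away from zero and infinity. They satisfy the inequalities in (O) with a common $L$.

Put $Z_i:=\int A_i\otimes B_i$ and $Z:=\int p<1$. Replace $A_i$ by $A_iZ/Z_i$ and $c_i$ by $c_iZ_i/Z$. Now the weights sum to one and each product has mass $Z$, so that (3) defines types $(\mu_i,\lambda_i)$. The functions $\log(\mu_i/A_i)$ and $\log(\lambda_i/B_i)$ are bounded and Lipschitz, uniformly in $i$. Hence (L) and (O) hold for some $L$. ∎

By Lemma 2.1(b), every positive surface that is Hölder of order above $1/2$ is thus an exact frailty mixture. The mechanism is visible in the identity
$$\mathbb E\big[\{1+\varepsilon\cos(\omega s+\Phi)\}\{1+\varepsilon\cos(\omega t+\Phi)\}\big]=1+\tfrac12\varepsilon^2\cos\omega(t-s),$$
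for a uniform phase $\Phi$. Personal waves in age add up to a wave in duration.

For proportional effects there is a dichotomy. Let $\mathbb A$ be the algebra of functions $\sum_{k\in\mathbb Z}c_ke^{i\pi kd}$ on $[0,1]$ with $\sum|c_k|<\infty$. It contains the Lipschitz functions. The duration $d=1$ occurs only in a corner of $\Delta$, and we assume regularity there.

**Theorem 2.2**

*Let $\alpha(t,d)=\beta(t)g(d)$, with $\alpha_0$ and $\beta$ positive and Lipschitz. Let $g$ be measurable, bounded away from zero and infinity, and Lipschitz near $d=1$.*

*(a) If $g$ agrees a.e. with an element of $\mathbb A$, then for every $\Gamma$ the law belongs to some $H_0(\Gamma,L)$.*

*(b) Otherwise, for every $\Gamma$ and $L$, there are tests of $H_0(\Gamma,L)$ against this law whose two error probabilities decay exponentially in the sample size, uniformly over $H_0(\Gamma,L)$.*

*Proof.* Part (a) follows from Theorem 2.1, because $e^{i\pi k(t-s)}$ is a product.

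For (b), let $g$ be Lipschitz on $[1-2\epsilon,1]$ and put $I:=[0,1-\epsilon]$. No $g_1\in\mathbb A$ agrees with $g$ a.e. on $I$. Otherwise, take a Lipschitz $\chi$ equal to one on $[0,1-2\epsilon]$ and zero outside $I$. Then $g$ would agree a.e. with $\chi g_1+(1-\chi)g\in\mathbb A$.

For a bounded function $f$ on $I$, and with $w$ from (4), define
$$W:=\frac{f(T_2)}{\epsilon\,w(T_1,T_1+T_2)}\,\mathbb 1\{T_1\le\epsilon,\ T_2\in I,\ T_1+T_2\le U\}.$$
Under the alternative, $\mathbb EW=\int_Ifg$. For a given type, $\mathbb EW=\int_Ifg^*$, where
$$g^*(d):=\frac1\epsilon\int_0^\epsilon\frac{A(s)B(s+d)P(U\ge s+d\mid\text{type})}{w(s,s+d)}\,ds.$$
Expand $1/w$ by Lemma 2.1(b). Each term of $g^*$ is then a cross-correlation of two bounded functions on $\mathbb R/2\mathbb Z$. By Parseval's identity and the Cauchy–Schwarz inequality, the $\ell^1$-norm of its Fourier coefficients is at most the product of their $L^2$-norms. Hence $g^*$ lies in the set $\mathcal B$ of real functions $\sum c_ke^{i\pi kd}$ on $I$ with $\sum|c_k|\le C$, where $C$ does not depend on the type.

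The set $\mathcal B$ is convex, bounded and closed in $L^2(I)$, because an $\ell^1$-ball is weakly compact in $\ell^2$. It does not contain $g$. So some $f\in L^2(I)$ satisfies $\int_Ifg>\sup_{g^*\in\mathcal B}\int_Ifg^*$, and by approximation $f$ may be taken bounded. Hoeffding's inequality for the sample mean of $W$ completes the proof. ∎

The exponent $1/2$ cannot be lowered. There are Hölder-$1/2$ functions whose Fourier series do not converge absolutely (Zygmund, 2002, Chapter VI). After localising one inside $(0,1)$ and adding a constant, it falls under (b). So does every $g$ with a jump, which is the case we now quantify.

## 3 Test for a Threshold in Duration

We observe $n$ independent, identically distributed, right-censored histories. Fix $J=[d_-,d_+]\subset(0,1)$. The alternative $H_1(\delta)$ consists of the laws with
$$\alpha(t,d)=\alpha_*(t,d)\big(1+\theta\,\mathbb 1\{d>d_0\}\big),\qquad d_0\in J,\quad|\theta|\ge\delta.$$
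Here $\alpha_0$, $\alpha_*$ and $1+\theta$ take values in $[1/L,L]$, the first two are $L$-Lipschitz, and the censoring hazard is at most $L$. None of these, nor $d_0$, is known.

### 3.1 The critical constant

Let $\mathcal D(\Gamma_i)$ be the set of probability densities $a$ on $\mathbb R/\mathbb Z$ with $\operatorname{ess\,sup}a\le\Gamma_i\operatorname{ess\,inf}a$. This set is invariant under reflection and under Fejér means. With $\tilde a$ the conjugate function of $a$, put
$$X(a,b):=\int\tilde ab,\qquad Y(a,b):=\int ab-1.$$
For independent $\xi,\xi'$ with densities $a,b$, Parseval's identity reads
$$Y(a,b)+iX(a,b)=2\sum_{k\ge1}\mathbb E\,e^{2\pi ik(\xi'-\xi)}.\tag{6}$$
Define
$$h_\Gamma(\kappa):=\sup_{a\in\mathcal D(\Gamma_0),\,b\in\mathcal D(\Gamma_1)}(X+\kappa Y)(a,b),\qquad c_\Gamma:=\pi\inf_{\kappa\in\mathbb R}h_\Gamma(\kappa).$$
Write $\Pi_\Gamma:=(\Gamma_0-1)(\Gamma_1-1)$, and let $G=0.9159\ldots$ be Catalan's constant. The next lemma, proved in Appendix A.2, reduces $c_\Gamma$ to a finite-dimensional problem.

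**Lemma 3.1**

*(a) With the maximum taken over $q_0,q_1,\tau\in[0,1]$,*
$$h_\Gamma(\kappa)=\max\frac{2\Pi_\Gamma/\pi^2}{\{1+(\Gamma_0-1)q_0\}\{1+(\Gamma_1-1)q_1\}}\sum_{k\ge1}\frac{\sin\pi kq_0\,\sin\pi kq_1}{k^2}(\sin2\pi k\tau+\kappa\cos2\pi k\tau).$$

*(b) The infimum over $\kappa$ is attained. If $\Gamma\le\Gamma'$ componentwise, then $h_\Gamma\le h_{\Gamma'}\le h_\Gamma\Pi_{\Gamma'}/\Pi_\Gamma$.*

*(c) We have*
$$\frac{8G}{\pi(\Gamma_0+1)(\Gamma_1+1)}\le\frac{c_\Gamma}{\Pi_\Gamma}\le\min\Big\{\frac{2G}\pi,\frac\pi{4\sqrt{\Gamma_0\Gamma_1}}\Big\}.$$
*In particular, $c_\Gamma\sim(2G/\pi)\Pi_\Gamma$ as $\Gamma\to(1,1)$.*

### 3.2 Statistic and level

Let $\kappa$ minimise $h_\Gamma$. For an integer $N\ge2$, define the kernel
$$K(x):=2\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)(\sin2\pi kx+\kappa\cos2\pi kx).$$
Then
$$\int_0^1K=0,\qquad|K|\le N\sqrt{1+\kappa^2},\qquad\int_0^1K^2\le N(1+\kappa^2),\qquad\int_0^1|K|=O(\log N).\tag{7}$$
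The last bound holds because summation by parts gives $K(x)=O(1/|\sin\pi x|)$.

Choose $0<\ell\le\min(d_-,1-d_+)$. For $d\in J$, place along the line $t-s=d$ the squares
$$[(j-1)\ell,j\ell)\times[(j-1)\ell+d,j\ell+d)\subset\Delta,\qquad1\le j\le(1-d)/\ell.$$
Call a person *selected* if their death is observed and $(T_1,T_1+T_2)$ lies in one of these squares. Let $m(d)$ be the number selected, and put
$$S_n^\pm(d):=\frac1{m(d)}\sum_{i\text{ selected}}K\Big(\pm\frac{T_{2i}-d}\ell\Big),\qquad z(d):=\frac{N\log(2n/\gamma)}{m(d)}.$$
Let $\Gamma':=e^{3L\ell}\Gamma$. The test rejects if
$$S_n^\pm(d)>h_{\Gamma'}(\kappa)+\sqrt{1+\kappa^2}\,\Big\{\sqrt{2\Gamma_0'z(d)}+\frac{z(d)}3\Big\}\tag{8}$$
for one of the signs and some $d\in J\cap(d_-+n^{-1}\mathbb Z)$ with $m(d)\ge1$.

**Theorem 3.1**

*Under $H_0(\Gamma,L)$ and (C), the test rejects with probability at most $\gamma$, for every $n$.*

*Proof.* Fix $d$. Condition on a person's type and on their being selected in a given square. Let $\xi,\xi'\in[0,1)$ be their rescaled coordinates in that square, so that $(T_2-d)/\ell=\xi'-\xi$. The density of observed deaths is $A(s)\cdot B(t)P(U\ge t\mid\text{type})$, so $\xi$ and $\xi'$ are independent. By (2), (L), (O) and (C), their densities satisfy $a\in\mathcal D(\Gamma_0')$ and $b\in\mathcal D(\Gamma_1')$.

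With $a_N$ the Fejér mean of $a$, formula (6) gives
$$\mathbb EK(\xi'-\xi)=(X+\kappa Y)(a_N,b)\le h_{\Gamma'}(\kappa).$$
The density of $\xi'-\xi$ modulo one is at most $\Gamma_0'$. By (7), therefore, $\mathbb EK(\xi'-\xi)^2\le\Gamma_0'N(1+\kappa^2)$. Reflection gives the same two bounds for the other sign. Both survive averaging over types and squares.

Given who is selected, the summands of $S_n^\pm(d)$ are i.i.d. We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). The mean of $m$ i.i.d. variables, bounded by $M$ and with second moment at most $v$, exceeds its expectation by more than $\sqrt{2vx/m}+Mx/(3m)$ with probability at most $e^{-x}$. Thus (8) has probability at most $\gamma/(2n)$. There are at most $2n$ choices of $d$ and sign. ∎

### 3.3 Detection boundary

**Theorem 3.2**

*Let $L\ge\max(\Gamma_0,\Gamma_1)$.*

*(a) Take $\ell=(\log n)^{-2}$ and $N=\lfloor n/(\log n)^4\rfloor$. If $c>c_\Gamma$, the power of the test (8) tends to one, uniformly over $H_1(c/\log n)$.*

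*(b) If $0<c<c_\Gamma$, every level-$\gamma$ test of $H_0(\Gamma,L)$ has minimal power at most $\gamma+O(1/\log n)$ over $H_1(c/\log n)$.*

*Proof.* (a) All estimates are uniform over the alternative. Let $d$ be a grid point with $|d-d_0|\le1/n$. By (4), a person is selected with probability at least a constant times $\ell$. So $m(d)$ is at least a constant times $n\ell$, with probability tending to one, and then $z(d)=O(1/\log n)$. By Lemma 3.1(b), the right-hand side of (8) tends to $c_\Gamma/\pi$ in probability.

Put $\zeta:=(d_0-d)/\ell$, so that $|\zeta|\le1/(n\ell)$. Since $\log w$ is Lipschitz, the conditional density of $(\xi,\xi')$ in each square is
$$\frac{1+\theta\,\mathbb 1\{y-x>\zeta\}}{1+\theta/2}\,\{1+O(\ell)\}.$$
Consequently,
$$\begin{aligned}\mathbb EK(\pm(\xi'-\xi))&\overset{(i)}=\int_0^1\!\!\int_0^1K(\pm(y-x))\frac{1+\theta\,\mathbb 1\{y>x\}}{1+\theta/2}\,dx\,dy+o(1)\\&\overset{(ii)}=\frac\theta{1+\theta/2}\int_0^1(1-x)K(\pm x)\,dx+o(1)\\&\overset{(iii)}=\pm\frac\theta{1+\theta/2}\cdot\frac{\log N+O(1)}\pi+o(1).\end{aligned}$$
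In (i), the error is $O(\ell\log N+N|\zeta|)$, by (7). Step (ii) uses $\int K=0$. For (iii), note that $\int_0^1(1-x)e^{2\pi ikx}dx=i/(2\pi k)$.

Choose the sign of $\theta$. As $|\theta|\ge c/\log n$ and $\log N\sim\log n$, the expectation is at least $c/\pi+o(1)$. The conditional variance of $S_n^\pm(d)$ is $O(N/m(d))$, which tends to zero in probability. Chebyshev's inequality gives (a).

(b) Appendix B constructs a member of $H_0(\Gamma,L)$ and a member of $H_1(c/\log n)$ whose samples of size $n$ have total variation distance $O(1/\log n)$. ∎

## 4 Example: Mortality with dementia

Radloff et al. (2021) estimate a death intensity that is high just after dementia onset, falls, and rises again. We have not reanalysed their data, but two consequences can be read off.

First, an estimate with their triangular kernel is Lipschitz on any compact region where its numerator and denominator are positive. It extends from there to a positive Lipschitz surface. By Theorem 2.1, this surface, rising part included, is exactly that of a population in which duration affects nobody.

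Second, Lemma 3.1(c) locates the boundary for their $n=130{,}168$ women.

| $\Gamma_0=\Gamma_1$ | $c_\Gamma$ lies in | $c_\Gamma/\log n$ lies in |
|---|---|---|
| 1.5 | [0.093, 0.131] | [0.7%, 1.2%] |
| 2 | [0.259, 0.393] | [2.2%, 3.4%] |
| 3 | [0.583, 1.048] | [4.9%, 8.9%] |
| 5 | [1.036, 2.514] | [8.8%, 21.4%] |

Halving an entry of the last column requires squaring the sample size. These are leading terms and not a power calculation. At this $n$, $\log N$ is far below $\log n$, and the test needs much larger jumps.

## 5 Discussion

A significant duration term improves a mortality forecast whatever its origin. To read a smooth term as an effect within persons, one needs quantitative or structural assumptions on the frailty, because boundedness alone excludes no smooth surface. A jump, as might arise from an entitlement that ends a fixed time after diagnosis, is incompatible with every bounded frailty model.

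The least favourable types oscillate rapidly in age, and their onset and death profiles are dependent. Excluding either feature gives a smaller hypothesis, whose detection boundary we have not determined. We have also left aside histories with recovery, and we have no closed form for $c_\Gamma$ beyond Lemma 3.1.

## Appendix A: Proofs of intermediate results

### A.1 Proof of Lemma 2.1

(a) We may use complex scalars and take real parts afterwards. A character of $V(\Delta)$ acts on the functions $u\otimes1$ as evaluation at some $s$, and on the functions $1\otimes v$ as evaluation at some $t$. If $s>t$, there are $u,v$ with $u(s)v(t)=1$ and $u\otimes v=0$ on $\Delta$, which is impossible. So every character is evaluation at a point of $\Delta$. Gelfand's criterion for invertibility gives the claim.

(b) Use the maximum metric, and extend $F$ symmetrically to the unit square. Let $F_j$ be its bilinear interpolant with mesh $2^{-j}$, so that $|F-F_j|\le H2^{-j\sigma}$. Then $F_{j+1}-F_j=\sum_{k,l}c_{kl}\,e_k\otimes e_l$, with $M=2^{j+1}+1$ hat functions and $|c_{kl}|\le H2^{-j\sigma}$. For independent random signs $\varepsilon_k$,
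$$F_{j+1}-F_j=\mathbb E\Big[\Big(\sum_k\varepsilon_ke_k\Big)\otimes\sum_l\Big(\sum_k\varepsilon_kc_{kl}\Big)e_l\Big].$$
The first factor is bounded by one. By the sub-Gaussian maximal inequality, the expected supremum norm of the second is at most $H2^{-j\sigma}\sqrt{2M\log(2M)}$. This is summable in $j$, and $\|F_0\|_V\le4H$.

(c) Adding a zero term if necessary, write $r=\eta^2\sum_jc_ju_j\otimes v_j$ with probability weights $c_j$ and $|u_j|,|v_j|\le1$. Now use
$$1+\eta^2u\otimes v=\tfrac12(1+\eta u)\otimes(1+\eta v)+\tfrac12(1-\eta u)\otimes(1-\eta v).\qquad∎$$

### A.2 Proof of Lemma 3.1

(a) Take $a\in\mathcal D(\Gamma_0)$ and $b\in\mathcal D(\Gamma_1)$, with essential infima $\underline a$ and $\underline b$, and put $c:=(X+\kappa Y)(a,b)$. A constant $a$ is covered by $q_0=0$, so let $a$ be non-constant.

The analytic function $f$ with boundary values $a+i\tilde a$ maps the unit disc into the strip $\underline a<\operatorname{Re}z<\Gamma_0\underline a$, and $f(0)=1$. Let $f_*$ map the disc conformally onto this strip, with $f_*(0)=1$. Its boundary values are $a_*+i\tilde a_*$, where $a_*$ is a density proportional to $1+(\Gamma_0-1)\mathbb 1_{E_0}$ for an arc $E_0$.

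Put $l(z):=\operatorname{Im}z+\kappa(\operatorname{Re}z-1)-c$ and $\psi:=\max(l,\Gamma_1l)$. Then
$$0\overset{(i)}=\int l(f)\,b\overset{(ii)}\le\underline b\int\psi(f)\overset{(iii)}\le\underline b\int\psi(f_*)=\underline b\int l(f_*)\{1+(\Gamma_1-1)\mathbb 1_{E_1}\},$$
where $E_1:=\{l(f_*)>0\}$. Step (i) is the definition of $c$, and (ii) uses $\underline b\le b\le\Gamma_1\underline b$. Step (iii) is Littlewood's subordination principle: for subharmonic $\psi$, the circular means of $\psi(f)$ are at most those of $\psi(f_*)$. Our $\psi$ is convex and Lipschitz, and $f,f_*\in H^2$, so the inequality passes to the boundary.

The set $E_1$ corresponds to an upward half-line on each side of the strip. These meet at the upper end of the strip, so $E_1$ is an arc. The density $b_*$ proportional to $1+(\Gamma_1-1)\mathbb 1_{E_1}$ therefore satisfies $(X+\kappa Y)(a_*,b_*)\ge c$.

It thus suffices to consider two arcs, of lengths $q_0,q_1$ and with centres $0$ and $\tau$. An arc of length $q$ centred at zero has Fourier coefficients $\sin(\pi kq)/(\pi k)$, and (6) yields the formula.

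(b) The function $h_\Gamma$ is finite and convex. It tends to infinity in both directions because $Y$ takes both signs. Hence it has a minimum.

Let $a\in\mathcal D(\Gamma_0')$ and $\rho:=(\Gamma_0-1)/(\Gamma_0'-1)$. The ratio of the supremum of $1+\rho(a-1)$ to its infimum is at most
$$1+\frac{\rho\,\underline a\,(\Gamma_0'-1)}{1-\rho+\rho\underline a}\le\Gamma_0,$$
because $\underline a\le1$. Shrink $b$ in the same way. Since $X$ and $Y$ are bilinear in $(a-1,b-1)$, the upper bound on $h_{\Gamma'}$ follows. The lower bound holds by inclusion.

(c) In (a), the choice $q_0=q_1=1/2$, $\tau=1/4$ makes the series equal to $G$, for every $\kappa$. This is the lower bound.

For the upper bounds take $\kappa=0$. The conjugate function of $\mathbb 1_{E_0}$ is $\pi^{-1}\log|\sin\pi(x+q_0/2)/\sin\pi(x-q_0/2)|$, which is positive exactly on $(0,1/2)$. Its integral over $E_1$ is at most its integral over that interval, namely
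$$\frac2{\pi^2}\sum_{k\text{ odd}}\frac{\sin\pi kq_0}{k^2}.$$
The derivative of this expression in $q_0$ is $\pi^{-1}\log\cot(\pi q_0/2)$, so its maximum is $2G/\pi^2$. Hence $h_\Gamma(0)\le2G\Pi_\Gamma/\pi^2$.

Finally, $X(a,b)\le\|a-1\|_2\|b-1\|_2$, and
$$\|a-1\|_2^2\le(\Gamma_0\underline a-1)(1-\underline a)\le\frac{(\Gamma_0-1)^2}{4\Gamma_0},$$
with the analogous bound for $b$. ∎

## Appendix B: A least favourable population (Theorem 3.2(b))

We prove more than is needed. Let $\log\mu_0$ and $\log\lambda_0$ be $L$-Lipschitz, with $\Gamma_0/L\le\mu_0\le L/\Gamma_0$ and $\Gamma_1/L\le\lambda_0\le L/\Gamma_1$. Let $P$ be the law with
$$\alpha_0=\mu_0,\qquad\alpha(t,d)=\lambda_0(t)(1+\theta\,\mathbb 1\{d>d_0\}),\qquad|\theta|\le c/\log n.$$
For large $n$, we find $Q\in H_0(\Gamma,L)$ with $\|P^{\otimes n}-Q^{\otimes n}\|_{TV}=O(|\theta|)$. The choice $\mu_0=\lambda_0=1$, $\theta=c/\log n$ then gives the theorem, since applying the same independent censoring to both laws cannot increase their distance.

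Let $p_0=A_0\otimes B_0$ be the density of the type $(\mu_0,\lambda_0)$. Write $x:=t-s-d_0$. No constant below depends on $n$.

*Step 1: Wave forms.* By Lemma 3.1(b), there are $\Gamma^-$, with $1<\Gamma_i^-<\Gamma_i$, and $c_1$ such that $c<c_1<c_{\Gamma^-}$. Let $\mathcal C$ be the convex hull of the points $(X,Y)(a,b)$, over trigonometric polynomials $a\in\mathcal D(\Gamma_0^-)$ and $b\in\mathcal D(\Gamma_1^-)$.

The function $\phi(y):=\sup\{y':(y',y)\in\mathcal C\}$ is concave, and finite on an interval with zero in its interior. A supporting line at zero gives a number $\kappa'$ with $X+\kappa'Y\le\phi(0)$ on $\mathcal C$. Fejér means converge in $L^2$, so
$$\phi(0)\ge h_{\Gamma^-}(\kappa')>c_1/\pi.$$
As $(0,0)\in\mathcal C$, it follows that $(c_1/\pi,0)\in\mathcal C$.

Thus there is a random pair $(a,b)$, taking finitely many values, with $\mathbb EX(a,b)=c_1/\pi$ and $\mathbb EY(a,b)=0$. If $\theta<0$, reflect $a$ and $b$, and replace $c_1$ by $-c_1$ from here on. By (6),
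$$\rho(z):=\mathbb E\int_0^1a(y)b(y+z)dy-1=\sum_{k\ge1}(x_k\sin2\pi kz+y_k\cos2\pi kz)$$
is a finite sum with $\sum x_k=c_1/\pi$ and $\sum y_k=0$.

Since $\rho(0)=0$, the function $\Psi(y):=\int_0^y\rho(z)z^{-1}dz$ is smooth. Integration by parts shows that it approaches limits at $\pm\infty$, with error $O(1/|y|)$. By the Dirichlet integral, these limits differ by $\pi\sum x_k=c_1$. Hence, for a constant $c_2$,
$$\Psi(y)=c_1\mathbb 1\{y>0\}+c_2+E(y),\qquad|E(y)|\le\frac C{1+|y|}.\tag{9}$$

*Step 2: Oscillating types.* Independently of $(a,b)$ and of each other, draw $\Phi$ uniformly on $[0,1]$ and $\log\omega$ uniformly on $[\log\omega_0,\log(n\omega_0)]$. Put
$$u(s):=a(\omega s+\Phi),\qquad v(t):=b(\omega(t-d_0)+\Phi),\qquad v(\infty):=1,$$
and $A:=A_0u$, $B:=B_0v$.

The primitives of $u-1$ and $v-1$ are $O(1/\omega_0)$, and $A_0,B_0$ are Lipschitz. Integration by parts gives, uniformly,
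$$\bar B=\bar B_0+O(1/\omega_0),\qquad\int_0^sA\bar B=\int_0^sA_0\bar B_0+O(1/\omega_0).$$
For large $\omega_0$, the mass of $A\otimes B$ is therefore below one, and (3) yields a type with
$$\mu=\mu_0u\,\{1+O(1/\omega_0)\},\qquad\lambda=\lambda_0v\,\{1+O(1/\omega_0)\}.$$
Densities in $\mathcal D(\Gamma_i^-)$ take values in $[1/\Gamma_i^-,\Gamma_i^-]$, and $\Gamma_i^-<\Gamma_i$. So we can fix $\omega_0$ such that all these types satisfy (L) and (O).

Their mixture has density $p_0R_1$, where $R_1(s,\infty)=1$ and, on $\Delta$,
$$R_1(s,t)=1+\mathbb E\rho(\omega x)=1+\frac{\Psi(n\omega_0x)-\Psi(\omega_0x)}{\log n}.\tag{10}$$

*Step 3: Correction.* Put $\Lambda(s,t):=\int_{(s+d_0)\wedge t}^t\lambda_0$. By (1), $P$ has density $p_0R$, where
$$R(s,t)=1+\theta\,\mathbb 1\{x>0\}+(1+\theta)(e^{-\theta\Lambda(s,t)}-1),\qquad R(s,\infty)=e^{-\theta\Lambda(s,1)}.$$
Define
$$r(s,t):=(1+\theta)(e^{-\theta\Lambda(s,t)}-1)+\frac\theta{c_1}\{\Psi(\omega_0x)-c_2\},\qquad r(s,\infty):=R(s,\infty)-1.$$
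The Lipschitz norm of $r$ is $O(|\theta|)$. By Lemma 2.1(b) and (5), also $\|r\|_V=O(|\theta|)$.

If $u,v$ are continuous with $|u-1|,|v-1|\le\eta$, then by (3) the product $A_0u\otimes B_0v$ belongs, for small $\eta$, to a type with $\mu/\mu_0$ and $\lambda/\lambda_0$ both equal to $1+O(\eta)$. Fix $\eta$ so small that these types satisfy (L) and (O).

Put $q:=\theta\log n/c_1$, so that $0\le q\le c/|c_1|<1$. For large $n$ we have $\|r/(1-q)\|_V<\eta^2$. By Lemma 2.1(c), $p_0\{1+r/(1-q)\}$ is then the density of a law in $H_0(\Gamma,L)$.

Let $Q$ mix this law, with weight $1-q$, and the law of Step 2, with weight $q$. By (9) and (10), the density of $Q$ is
$$p_0\{1+q(R_1-1)+r\}=p_0R+\frac\theta{c_1}\,p_0\,E(n\omega_0x)\,\mathbb 1_\Delta.$$

*Step 4: Distance.* By (9), the square of the last term has integral $O(\theta^2/n)$. By the Cauchy–Schwarz inequality, the squared difference between the two probabilities of no onset is also $O(\theta^2/n)$. Under $P$, both the density and the probability of no onset are bounded away from zero. Hence $\chi^2(Q,P)=O(\theta^2/n)$, and
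$$4\,\|P^{\otimes n}-Q^{\otimes n}\|_{TV}^2\le\{1+\chi^2(Q,P)\}^n-1=O(\theta^2).\qquad∎$$
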